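\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\dustd}{\mathbf{U}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Smooth transformations to semialgebraic sets and polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cx\subset\real^d$, $d\ge2$, be a compact semialgebraic set that is the closure of its interior. We show that there is a uniformity preserving transformation $\tau:[0,1]^m\to\cx$ that is $C^\infty$ on the closed cube, for some $m$, if and only if the interior of $\cx$ is connected. Otherwise no uniformity preserving transformation has even square integrable weak first derivatives. This identifies the sets of this kind for which the usual smoothness condition for $O(n^{-3/2+\epsilon})$ accuracy of scrambled nets can be met. For a polyhedron with connected interior, $m=d$ suffices for that condition and $m=d+1$ suffices for $C^\infty$. For a convex polytope the least $m$ that allows a $C^\infty$ transformation is $d$ if the polytope is combinatorially a cube, and $d+1$ otherwise. We also characterize the bounded semialgebraic densities of bounded support that a $C^\infty$ transformation can produce. These are existence results, and we give no explicit bounds on derivatives.
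\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) rules are built for the unit cube. To integrate over another domain $\cx\subset\real^d$, one usually passes the points through a uniformity preserving transformation. That is a map $\tau:[0,1]^m\to\cx$ with
\begin{align}\label{eq:unif}
\int_{[0,1]^m}f(\tau(\bsu))\rd\bsu=\frac1{\vol(\cx)}\int_\cx f(\bsx)\rd\bsx
\end{align}
for all integrable $f$. The rule then acts on $f\circ\tau$, so a rough $\tau$ can waste the smoothness of $f$.

\citet{BO16} studied how smooth $\tau$ has to be. They examined the standard transformations to simplices, balls and spheres of dimension at least two, including those of \citet{FW}. None of them meets the condition under which scrambled nets have root mean squared error (RMSE) $O(n^{-3/2+\epsilon})$. On the simplex they recovered that rate by giving up~\eqref{eq:unif} in favor of importance sampling. Their work leaves open whether the fault lies with those transformations or with the domains.

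We answer this question for compact domains described by polynomial inequalities. Corners, cusps, holes and curvature are no obstacle. The only obstacle is a disconnected interior, and in its absence $\tau$ can be made infinitely differentiable up to the boundary of the cube. Our transformations are many-to-one. They run back and forth through overlapping pieces of $\cx$, and one extra variable removes the creases where they turn around.

Here is an outline. Section~\ref{sec:smooth} recalls the smoothness conditions. Section~\ref{sec:join} shows how to merge finitely many smooth maps, which together produce the uniform distribution on a connected open set, into one smooth map. Section~\ref{sec:main} combines this with resolution of singularities to prove the characterization, Theorem~\ref{thm:main}. Section~\ref{sec:poly} shows that $d+1$ variables suffice for every polyhedron with connected interior, and that among convex polytopes only combinatorial cubes can do with fewer. In particular a simplex of dimension $d\ge2$ needs exactly $d+1$. Section~\ref{sec:counter} has counter-examples, one of which shows that $m$ cannot be bounded in terms of $d$ in general. Section~\ref{sec:nonunif} treats nonuniform densities.

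Earlier uniformity preserving maps are mostly one-to-one. The theorem of \citet{Moser}, extended to corners by \citet{BMPR}, gives a smooth one when $\cx$ is diffeomorphic to the cube. \citet{HP} obtain piecewise linear ones between convex polytopes, and \citet{GHKR} give a bi-Lipschitz one for the ball. The maps of \citet{BFL} to balls and symmetric spaces are defined on the open cube. The geometric nets of \citet{BO17} use recursive partitions instead and have RMSE $O(n^{-1/2-1/d})$. In real algebraic geometry, \citet{FU} and \citet{CF} study which sets are polynomial or Nash images of a ball, with no condition on the measure. The relevant property there is connectedness by analytic paths, which is weaker than ours.

\section{Smoothness conditions}\label{sec:smooth}

We write $I=[0,1]$ and $1{:}m=\{1,\dots,m\}$. The interior of a set $A$ is $A^\circ$, and $\dustd(A)$ is the uniform distribution on $A$. \emph{Smooth} means $C^\infty$ up to the boundary. The class $C^r(\cx)$ consists of restrictions of $C^r$ functions defined near $\cx$.

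For $v\subseteq1{:}m$ and $g$ on $I^m$, let $\partial^vg$ be the weak derivative of $g$ taken once in each variable of $v$. The condition that \citet{BO16} test is
\begin{align}\label{eq:cond}
\partial^vg\in L^2(I^m)\quad\text{for all }v\subseteq1{:}m.
\end{align}
For continuous $g$ satisfying~\eqref{eq:cond}, scrambled digital nets with a fixed base and bounded quality parameter have RMSE $O(n^{-3/2}(\log n)^{(m-1)/2})$. See \citet{Owen}, \citet{DP} and, for weak derivatives, \citet{Liu}. If $g$ has continuous mixed derivatives up to order $\alpha$ in each variable, then the order $\alpha$ scrambled nets of \citet{Dick} have RMSE $O(n^{-\alpha-1/2+\epsilon})$.

We call a map on $[a,b]\times I^{m-1}$ \emph{slabwise smooth} if it is continuous and there are $a=c_0<\dots<c_L=b$ such that it is smooth on each slab $[c_{i-1},c_i]\times I^{m-1}$. If $\tau$ is slabwise smooth and $f\in C^m(\cx)$, then $g=f\circ\tau$ satisfies~\eqref{eq:cond}. Indeed, for $1\notin v$ the derivative $\partial^vg$ is continuous across the interfaces and is $C^1$ on each slab, so $\partial^vg$ and $\partial^{v\cup\{1\}}g$ are both bounded.

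\section{Joining transformations}\label{sec:join}

In this section the target is $\real^d$, or any other $d$-dimensional Riemannian manifold $M$ without boundary. An \emph{$m$-patch} is a pair $(\kappa,\rho)$ of smooth maps $\kappa:I^m\to M$ and $\rho:I^m\to(0,\infty)$. Its \emph{measure} is the image of $\rho(\bsu)\rd\bsu$ under $\kappa$. Our goal is to replace a finite sum of patches by a single one.

\subsection{Two standard tools}

The first tool is the sequential inversion that goes back to \citet{Ros}. It shows that a positive smooth weight on the cube costs nothing.

\begin{lemma}\label{lem:ros}
Let $\omega$ be a positive, slabwise smooth probability density on $K=[a,b]\times I^{m-1}$. There is a homeomorphism $I^m\to K$ that carries $\dustd(I^m)$ to $\omega$ and maps slabs of $I^m$ diffeomorphically onto the slabs of $K$. If $\omega$ is smooth, then it is a diffeomorphism.
\end{lemma}
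\begin{proof}
Let $F_j(\bsx)$ be the conditional distribution function of $x_j$ given $x_1,\dots,x_{j-1}$. Then $F:K\to I^m$ is a continuous bijection that carries $\omega$ to $\dustd(I^m)$, and $F_1$ depends only on $x_1$. On each slab $F$ is smooth, and its Jacobian matrix is triangular with positive diagonal. Take $F^{-1}$.
\end{proof}

The second tool is the disk theorem.

\begin{lemma}\label{lem:disk}
\textup{(i)} In a connected manifold without boundary, of dimension at least two, every permutation of a finite subset extends to a diffeomorphism that is the identity outside a compact set.

\textup{(ii)} Let $m\ge2$, let $K_1,\dots,K_r\subset\real^m$ be compact $m$-dimensional rectangles, and let $e_i,e_i':K_i\to(0,1)^m$ be orientation preserving smooth embeddings. Suppose that the $e_i$ have disjoint images and so do the $e_i'$. Then some diffeomorphism $\Psi$ of $I^m$ satisfies $\Psi\circ e_i=e_i'$ for all $i$.
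\end{lemma}
\begin{proof}
See \citet{Palais} and \citet[Chapter 8]{Hirsch}. Part (ii) is usually stated for balls, and the proof for rectangles is the same. Contracting each $K_i$ to its center deforms the embeddings to small affine ones, those can be moved to each other while staying disjoint, and the isotopy extension theorem gives $\Psi$.
\end{proof}

\subsection{A smooth fold}

Folding an interval preserves uniformity, a fact familiar in QMC from the baker's transformation \citep{Hick}. The fold $t\mapsto|t|$ has a crease, and rounding it off would make the image density unbounded. With one more variable the crease can be removed.

\begin{lemma}\label{lem:fold}
For each $\delta>0$ there are smooth functions $h\ge0$ and $w>0$ on $\real\times I$ with these properties. If $|t|\ge\delta$ then $h(t,s)=|t|$ and $w(t,s)=1$. The function $h$ maps $[-\delta,\delta]\times I$ into $[0,\delta]$, and it carries $w(t,s)\rd t\rd s$ on that rectangle to twice the Lebesgue measure on $[0,\delta]$.
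\end{lemma}
\begin{proof}
By rescaling $t$ and $h$ it is enough to treat one value of $\delta$.

\emph{An auxiliary function.} Choose a smooth $\chi:\real\to I$ with $\chi=1$ on $[-2,2]$, $\chi=0$ outside $(-5,5)$ and $|\chi'|\le1/2$. Choose a smooth $\beta:I\to I$ with $\beta=1$ near $0$ and $\beta=0$ on $[1/4,1]$. Choose a smooth $k$ supported in $(0.8,0.9)$ so that $t^2+k(t)$ has exactly two critical points in $t>0$. They are to be a nondegenerate local maximum at $t_1$ and a nondegenerate local minimum at $t_2$, the latter with value $3/4$. A small wiggle near $t=\sqrt3/2$ does this, with $\sup|k|$ as small as we like. Put
$$q(t,s)=t^2+\chi(t)(ts+s^2)+k(|t|)\beta(s).$$

Where $|t|\in[0.8,0.9]$ and $s\le1/4$, the derivative $\partial q/\partial s=t+2s+k\beta'$ has the sign of $t$ if $k$ is small. Where $|t|\ge2$ we have $|\partial q/\partial t|\ge2|t|-1-(|t|+1)/2>0$. Everywhere else $q=t^2+ts+s^2$. So for small $k$ the origin is the only critical point of $q$, and $q>0$ away from it.

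Apart from the origin, the restrictions of $q$ to the two edges of the strip have five critical points, all nondegenerate:
\begin{center}
\begin{tabular}{cccc}
point & type along the edge & value & inward derivative of $q$\\ \hline
$(t_1,0)$ & maximum & $q(t_1,0)$ & positive\\
$(-t_1,0)$ & maximum & $q(t_1,0)$ & negative\\
$(t_2,0)$ & minimum & $3/4$ & positive\\
$(-t_2,0)$ & minimum & $3/4$ & negative\\
$(-1/2,1)$ & minimum & $3/4$ & negative
\end{tabular}
\end{center}
Each has a partner with the same type and value and the opposite sign in the last column.

\emph{Local weights.} We claim that every point $\bsu$ of the strip has a smooth, compactly supported weight $w_{\bsu}\ge0$ with $w_{\bsu}(\bsu)>0$, whose image under $q$ has a density that is smooth on $[0,\infty)$ and positive at $q(\bsu)$.

At the origin take $\phi\circ q$, where $\phi\ge0$ is a narrow bump at $0$. For small $c$ the set $\{q\le c\}$ is a half ellipse of area proportional to $c$, so the image density is a multiple of $\phi$.

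At a point in the table, with value $c$, the pair $(t,q)$ is a coordinate system. By the Morse lemma we can replace $t$ by a coordinate $x$ in which the edge is the parabola $q=c+x^2$ for a minimum, or $q=c-x^2$ for a maximum. The strip lies above the parabola if the inward derivative is positive and below it otherwise. Thus the point and its partner account for the two sides of one parabola. Take a narrow bump measure at $(0,c)$ in the $(x,q)$ plane, and transfer its two parts to the strip by the two coordinate systems. This gives a smooth weight on the strip. Its image is the $q$ marginal of the whole bump, which is smooth.

At any other point, $(q,s)$ or $(q,t)$ is a coordinate system in which the strip is locally a product of intervals, and a narrow bump works. This proves the claim.

\emph{Conclusion.} Let $\Lambda$ be a diffeomorphism of $[0,\infty)$ with $\Lambda(x)=\sqrt x$ for $x\ge25$, and put $h=\Lambda\circ q$. Then $h=|t|$ for $|t|\ge5$. Add finitely many $w_{\bsu}$ to get a weight that is positive on $[-7,7]\times I$. Add to that a smooth function of $|t|$ that is $0$ for $|t|\le6$, positive for $|t|>6$, and $1$ for $|t|\ge7$. The sum $w_0$ is positive everywhere. Its image under $h$ has a smooth density $r$ on $[0,\infty)$, equal to $2$ at large arguments. Also $r>0$, since $w_0$ dominates a positive multiple of each $w_{\bsu}$. Then $w=2w_0/(r\circ h)$ and any large $\delta$ have the stated properties.
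\end{proof}

\subsection{Chains of patches}

Write points of $I^m$ as $(t,\bsy)$ with $\bsy\in I^{m-1}$. Two maps on $I^m$ are \emph{linked} if they agree on $T\times I^{m-1}$ for some closed interval $T\subset(0,1)$ of positive length. A \emph{chain} is a finite sequence of $m$-patches in which consecutive maps are linked.

\begin{lemma}\label{lem:chain}
Suppose that the measures of a chain of $m$-patches add up to a probability measure $\mu$. Then $\mu$ is the image of $\dustd(I^m)$ under a slabwise smooth map, and the image of $\dustd(I^{m+1})$ under a smooth map.
\end{lemma}
\begin{proof}
Let the patches be $(\kappa_j,\rho_j)$ for $j\in1{:}N$, with $\kappa_j=\kappa_{j+1}$ for $t\in T_j$. For $j<N$, let $\tilde\kappa_j$ equal $\kappa_j$ when $t$ is in or to the left of $T_j$, and $\kappa_{j+1}$ when $t$ is in or to the right of $T_j$. This map is smooth. Let $\chi_j(t)\in I$ be smooth, with value $0$ to the left of $T_j$ and $1$ to the right. Put $\chi_0=0$ and $\chi_N=1$. Let $\eta(t)\in[1/2,1]$ be smooth, equal to $1/2$ on an interval containing every $T_j$, and equal to $1$ near $t=0$ and $t=1$. Define
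\begin{align*}
\tilde\rho_j&=\frac\eta2\bigl((1-\chi_j)\rho_j+\chi_j\rho_{j+1}\bigr),&&1\le j<N,\\
\hat\rho_j&=\Bigl(1-\frac\eta2(1-\chi_j+\chi_{j-1})\Bigr)\rho_j,&&1\le j\le N.
\end{align*}
These weights are positive, because $\eta(1-\chi_j+\chi_{j-1})\le1$. We have $\tilde\kappa_j=\kappa_j$ where $\chi_j<1$ and $\tilde\kappa_j=\kappa_{j+1}$ where $\chi_j>0$. Hence the measures of the $2N-1$ patches
\begin{align}\label{eq:list}
(\kappa_1,\hat\rho_1),\ (\tilde\kappa_1,\tilde\rho_1),\ (\kappa_2,\hat\rho_2),\ \dots,\ (\tilde\kappa_{N-1},\tilde\rho_{N-1}),\ (\kappa_N,\hat\rho_N)
\end{align}
add up to $\mu$. Near $t=0$, both $(\kappa_j,\hat\rho_j)$ and $(\tilde\kappa_j,\tilde\rho_j)$ equal $(\kappa_j,\rho_j/2)$. Near $t=1$, both $(\tilde\kappa_j,\tilde\rho_j)$ and $(\kappa_{j+1},\hat\rho_{j+1})$ equal $(\kappa_{j+1},\rho_{j+1}/2)$.

Lay the patches~\eqref{eq:list} end to end, with $t$ running from $1$ to $0$ in each $\kappa_j$ and from $0$ to $1$ in each $\tilde\kappa_j$. This gives a slabwise smooth map $\sigma$ and a positive slabwise smooth density $\omega$ on $[0,2N-1]\times I^{m-1}$, and $\sigma$ carries $\omega$ to $\mu$. Lemma~\ref{lem:ros} now gives the first claim.

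For some $\delta\in(0,1/4)$, both $\sigma(i+t,\bsy)$ and $\omega(i+t,\bsy)$ are even in $t\in[-2\delta,2\delta]$ at every integer $0<i<2N-1$. Introduce a new variable $s\in I$. For $|t|\le2\delta$ replace these two functions by
$$\sigma\bigl(i+h(t,s),\bsy\bigr)\quad\text{and}\quad w(t,s)\,\omega\bigl(i+h(t,s),\bsy\bigr),$$
with $h$ and $w$ from Lemma~\ref{lem:fold}. Elsewhere let them be independent of $s$. The two definitions agree for $\delta\le|t|\le2\delta$. The new functions are smooth, because $i+h$ stays in the single slab to the right of $i$. By Lemma~\ref{lem:fold} the image measure is still $\mu$. Lemma~\ref{lem:ros} gives the second claim.
\end{proof}

\subsection{Making the links}

A slab $T\times I^{m-1}$ reaches the boundary of the cube, where a patch may be singular and two patches cannot be matched. We therefore cut the cube into pieces whose slabs lie in its interior.

\begin{lemma}\label{lem:boxes}
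For $m\ge2$ there is a finite sequence $\cb$ of smooth embeddings $I^m\to I^m$, with consecutive members linked, whose images cover almost every point exactly twice. Its first member $b_0$ preserves orientation and has its image in $(0,1)^m$.
\end{lemma}
\begin{proof}
Identify the target cube with $[-1,1]^m$. Let $b_0$ be the translation of $I^m$ onto $[-1/2,1/2]^m$. For $i\in1{:}2m$, let $c_i$ be an affine bijection from $I^{m-1}$ to the $i$th facet of the target, and put $b_i(t,\bsy)=(1-t/2)c_i(\bsy)$. Since $m\ge2$, we can choose $c_i$ so that $b_i$ preserves orientation. The images of $b_0,\dots,b_{2m}$ tile the cube.

Take pairwise disjoint closed intervals $T_0,\dots,T_{2m},T_0',\dots,T_{2m-1}'$ in $(0,1)$. We have $\Vert b_0\Vert_\infty\le1/2$, and $\Vert b_i(t,\bsy)\Vert_\infty=1-t/2$ for $i\ge1$. So the slabs over two different intervals have disjoint images in the open cube, whichever of the $b_i$ are applied to them. Lemma~\ref{lem:disk}(ii) gives a diffeomorphism $\Psi$ of the cube with
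$$\Psi\circ b_i=b_i\ \text{ on }T_i\times I^{m-1}\qquad\text{and}\qquad\Psi\circ b_i=b_{i+1}\ \text{ on }T_i'\times I^{m-1}.$$
Let $\cb$ be $b_0,\Psi\circ b_0,b_1,\Psi\circ b_1,\dots,b_{2m},\Psi\circ b_{2m}$.
\end{proof}

\begin{theorem}\label{thm:join}
Let $d\ge2$ and let $\Omega\subseteq M$ be nonempty, open and connected. Suppose that the volume measure on $\Omega$ is the sum of the measures of finitely many $m$-patches. Then $\dustd(\Omega)$ is the image of $\dustd(I^m)$ under a slabwise smooth map, and the image of $\dustd(I^{m+1})$ under a smooth map.
\end{theorem}
\begin{proof}
We first make the patches $(\kappa_j,\rho_j)$ overlap. Let $\Omega_j$ be the open set of values in $\Omega$ that $\kappa_j$ takes at points of $(0,1)^m$ where it is a submersion. The measure of the patch is dominated by volume on $\Omega$, so by Sard's theorem $\Omega_j$ is not empty. In particular $m\ge d\ge2$.

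Pick points $\bsx_j,\bsx_j'\in\Omega_j$, all distinct. Lemma~\ref{lem:disk}(i) gives a diffeomorphism $\Phi$ of $M$, equal to the identity outside a compact subset of $\Omega$, that fixes each $\bsx_j$ and sends $\bsx_j'$ to $\bsx_{j+1}'$, cyclically. Then $\Phi(\Omega_j)$ meets both $\Omega_j$ and $\Omega_{j+1}$. Let $J>0$ be the Jacobian of $\Phi$, and replace each patch by the pair
$$(\kappa_j,\ \rho_j/2),\qquad\bigl(\Phi\circ\kappa_j,\ (J\circ\kappa_j)\rho_j/2\bigr).$$
The total measure is unchanged. After renumbering, we have $N$ patches with $\Omega_j\cap\Omega_{j+1}\ne\varnothing$ for $j<N$.

A submersion is locally a coordinate projection. So for $j<N$ there is a diffeomorphism $\theta_j:V_j\to V_j'$ between connected open subsets of $(0,1)^m$ with $\kappa_{j+1}\circ\theta_j=\kappa_j$ on $V_j$. By reflecting the domains of patches $2,3,\dots,N$ in turn where needed, we may assume that every $\theta_j$ preserves orientation. By shrinking the sets we may assume that $V_j\cap V_{j-1}'=\varnothing$.

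Choose disjoint closed intervals $T_j\subset(0,1)$ and orientation preserving embeddings $e_j:T_j\times I^{m-1}\to V_j$. Lemma~\ref{lem:disk}(ii) gives diffeomorphisms $G_1,\dots,G_N$ of $I^m$ with
$$G_j\circ b_0=e_j\quad\text{and}\quad G_{j+1}\circ b_0=\theta_j\circ e_j\quad\text{on }T_j\times I^{m-1},\qquad j<N.$$
Now replace patch $j$ by the patches
$$\Bigl(\kappa_j\circ G_j\circ b,\ \ \tfrac12(\rho_j\circ G_j\circ b)\,\bigl|\det D(G_j\circ b)\bigr|\Bigr),\qquad b\in\cb.$$
By Lemma~\ref{lem:boxes} they have the same total measure as patch $j$, and they form a chain. Moreover $\kappa_j\circ G_j\circ b_0$ and $\kappa_{j+1}\circ G_{j+1}\circ b_0$ are linked, since both equal $\kappa_j\circ e_j$ on $T_j\times I^{m-1}$.

The graph of links among the new patches is therefore connected. Take a walk that visits all of them, and divide the weight of each patch equally among its visits. This is a chain whose total measure is volume on $\Omega$. Normalize it and apply Lemma~\ref{lem:chain}.
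\end{proof}

The maps in Theorem~\ref{thm:join} are continuous, so their range is exactly the closure of $\Omega$.

We will get patches from triangulations. In an $m$-simplex with vertices $\bsv_0,\dots,\bsv_m$, the part where the barycentric coordinate of $\bsv_0$ is largest is the diffeomorphic image of $I^m$ under
\begin{align}\label{eq:split}
\bsu\mapsto\frac{\bsv_0+\sum_{j=1}^mu_j\bsv_j}{1+\sum_{j=1}^mu_j}.
\end{align}
The same holds for the other vertices. So a smooth positive density on a simplex is the sum of the measures of $m+1$ patches.

\section{Necessary and sufficient conditions}\label{sec:main}

A set is semialgebraic if it is built from finitely many polynomial inequalities by unions, intersections and complements. Interiors, closures and connected components of such sets are again semialgebraic, and their boundaries have dimension at most $d-1$ \citep{BCR}.

\subsection{Removing the singularities}

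We use the theorem of \citet{Hir} in the following form; see also \citet[Chapter 3]{Kol}. Its use in integration goes back to \citet{Atiyah} and to Bernstein and Gelfand. Let $g$ be a nonzero polynomial on $\real^d$. There are a $d$-dimensional real analytic manifold $W$, a proper analytic map $\pi:W\to\real^d$, closed smooth hypersurfaces $E_1,\dots,E_r\subset W$ and integers $a_1,\dots,a_r\ge0$ with these properties.
\begin{enumerate}
\item The union $E$ of the $E_i$ is the zero set of $g\circ\pi$, and $\pi$ is a diffeomorphism from $W\setminus E$ onto $\{g\ne0\}$.
\item Near each point of $W$ there are coordinates in which the $E_i$ through that point are distinct coordinate hyperplanes $\{y_{k(i)}=0\}$. In these coordinates $\det D\pi$ is $\prod_iy_{k(i)}^{a_i}$ times a nonvanishing analytic function.
\end{enumerate}

The zeros of this Jacobian keep us from using Lemma~\ref{lem:ros}. We absorb them into polar coordinates, as in Archimedes' projection of the sphere. For $a_i=0$ the construction below is the moment-angle manifold of toric topology \citep{BP}.

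\begin{lemma}\label{lem:resolve}
Let $\Omega\subset\real^d$ be nonempty, bounded, open and semialgebraic. For some $m$, Lebesgue measure on $\Omega$ is the sum of the measures of finitely many $m$-patches.
\end{lemma}
\begin{proof}
Apply Hironaka's theorem to a nonzero polynomial $g$ that vanishes on $\partial\Omega$. Cut $W$ open along $E$. The result is a manifold with corners whose charts are the closed orthants of the coordinate systems in property 2, and it maps smoothly and properly to $W$. The set $\Omega\cap\{g\ne0\}$ is a union of components of $\{g\ne0\}$. Let $Y$ be the union of the corresponding components of the cut manifold. It is compact, since $\Omega$ is bounded and $\pi$ is proper.

Two local equations for $E_i$ differ by a nonvanishing factor. So a partition of unity gives a smooth $\phi_i\ge0$ on $Y$ that vanishes only over $E_i$, and that near $E_i$ is $|y_{k(i)}|$ times a positive smooth function. By the change of variables formula, Lebesgue measure on $\Omega$ is the image of $\prod_i\phi_i^{a_i}\,\nu$, where $\nu$ is a measure on $Y$ with a smooth positive density in every chart.

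Define the compact set
$$Z=\Bigl\{(\bsy,\bsz_1,\dots,\bsz_r)\in Y\times\prod_{i=1}^r\real^{2a_i+2}\Bigm|\Vert\bsz_i\Vert^2=\phi_i(\bsy),\ i\in1{:}r\Bigr\}.$$
Consider a point of $Y$, and let $v$ be the set of $i$ with $\phi_i=0$ there. The $\phi_i$ for $i\in v$, together with $d-|v|$ further functions $\bsy'$, form a chart onto an open subset of $[0,\infty)^{|v|}\times\real^{d-|v|}$. The nearby part of $Z$ is parametrized by $\bsy'$, the vectors $\bsz_i$ for $i\in v$, and the directions $\bsz_i/\Vert\bsz_i\Vert$ for $i\notin v$. These parametrizations make $Z$ a smooth manifold without boundary, of dimension $m=d+\sum_i(2a_i+1)$. The projection to $Y$ is smooth.

Put a measure on $Z$ by taking $\bsy$ from $\prod_i\phi_i^{a_i}\,\nu$ and then each $\bsz_i$ independently and uniformly on its sphere. In terms of $\phi=\Vert\bsz\Vert^2$, Lebesgue measure on $\real^{2a+2}$ is a constant times the product of $\phi^a\rd\phi$ and the uniform distribution of directions. So our measure on $Z$ has a smooth positive density. The smooth map $Z\to Y\to\real^d$ carries it to Lebesgue measure on $\Omega$.

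A compact smooth manifold has a finite triangulation by smoothly embedded closed simplices \citep[Theorem 10.6]{Mun}, by a theorem of Cairns and Whitehead. Triangulate $Z$ and split each $m$-simplex by~\eqref{eq:split}.
\end{proof}

\subsection{The characterization}

For necessity we need two facts. The first is a covering bound \citep[Chapter 5]{YC}. If $S\subset\real^d$ is semialgebraic of dimension at most $k$ and $0<\delta\le\eta$, then the part of $S$ in any ball of radius $\eta$ is covered by at most
\begin{align}\label{eq:cover}
C(\eta/\delta)^k
\end{align}
balls of radius $\delta$. Here $C$ depends only on $d$ and on the number and degrees of the polynomials defining $S$. The second fact is the next lemma.

\begin{lemma}\label{lem:contact}
Let $A,B\subset\real^d$ be disjoint open semialgebraic sets. Either $\bar A\cap\bar B$ has dimension at most $d-2$, or some open ball meets both $A$ and $B$ and lies in $A\cup B$ up to a null set.
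\end{lemma}
\begin{proof}
Suppose that $\bar A\cap\bar B$ has dimension $d-1$. Near a generic point of it, $\partial A\cup\partial B$ is a smooth hypersurface that cuts a small ball into two connected parts. Each part lies in $A$, lies in $B$, or misses both. The center is in both closures, so one part is in $A$ and the other is in $B$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cx\subset\real^d$, $d\ge2$, be a nonempty compact semialgebraic set that is the closure of its interior. The following are equivalent.
\begin{enumerate}
\item[(a)] The interior of $\cx$ is connected.
\item[(b)] For some $m$ there is a smooth uniformity preserving $\tau:I^m\to\cx$.
\item[(c)] For some $m$ there is a uniformity preserving $\tau:I^m\to\cx$ such that $f\circ\tau$ satisfies~\eqref{eq:cond} for all $f\in C^m(\cx)$.
\item[(d)] For some $m$ there is a uniformity preserving $\tau:I^m\to\cx$ whose components have weak first derivatives in $L^2(I^m)$.
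\end{enumerate}
\end{theorem}
\begin{proof}
The boundary of $\cx$ is a null set. So (a) implies (b) by Lemma~\ref{lem:resolve} and Theorem~\ref{thm:join} with $\Omega=\cx^\circ$. The chain rule shows that (b) implies (c). Taking $f$ to be a coordinate function shows that (c) implies (d).

Now assume (d), and suppose that (a) fails. Let $A$ be one component of $\cx^\circ$, let $B=\cx^\circ\setminus A$, and put $S=\bar A\cap\bar B$. A ball as in Lemma~\ref{lem:contact} would lie in the closed set $\cx$, hence in $\cx^\circ$, and would connect $A$ to $B$. So $S$ has dimension at most $d-2$. By~\eqref{eq:cover}, its $\delta$-neighborhood $S_\delta$ satisfies
\begin{align}\label{eq:thin}
\vol(S_\delta)=O(\delta^2).
\end{align}

After a change on a null set, $\tau$ is absolutely continuous, with derivative in $L^2$ and values in $\cx$, on almost every segment that crosses the cube parallel to an axis. The indicator of $\tau^{-1}(A)$ is not almost everywhere constant. Hence, for some axis, a set of such segments of positive measure meets both $\tau^{-1}(A)$ and $\tau^{-1}(B)$.

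Let $\gamma(t)$ be the restriction of $\tau$ to one of these segments. Since $\cx=\bar A\cup\bar B$, we have $\gamma(t_0)\in S$ for some $t_0$. By the Cauchy--Schwarz inequality,
$$\Vert\gamma(t)-\gamma(t_0)\Vert^2\le|t-t_0|\,\Bigl|\int_{t_0}^t\Vert\gamma'\Vert^2\Bigr|=o(|t-t_0|).$$
So the time that $\gamma$ spends in $S_\delta$, divided by $\delta^2$, tends to infinity as $\delta\to0$. By Fatou's lemma $\vol(\tau^{-1}(S_\delta))/\delta^2\to\infty$. As $\tau$ preserves uniformity, this contradicts~\eqref{eq:thin}.
\end{proof}

Thus one square integrable derivative can be traded for infinitely many continuous ones, possibly with a larger $m$. The theorem covers every semialgebraic convex body, for instance the set of correlation matrices of a given order $\ge3$. It also covers nonconvex solids made from polynomial pieces, provided that their interior is connected.

\begin{corollary}\label{cor:rates}
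Let $\cx$ be as in Theorem~\ref{thm:main}, with connected interior. There is one uniformity preserving $\tau:I^m\to\cx$ with the following property. For every integer $\alpha\ge1$, every $\epsilon>0$ and every $f\in C^{\alpha m}(\cx)$, the equal weight estimate $(\vol(\cx)/n)\sum_{i=1}^nf(\tau(\bsu_i))$ from an order $\alpha$ scrambled net is unbiased for $\int_\cx f(\bsx)\rd\bsx$ and has RMSE $O(n^{-\alpha-1/2+\epsilon})$.
\end{corollary}
\begin{proof}
Take $\tau$ from (b). Then $f\circ\tau\in C^{\alpha m}(I^m)$, and the result of \citet{Dick} applies.
\end{proof}

High rates can be had in other ways, for example with unequal weights. What Corollary~\ref{cor:rates} adds is that requirement~\eqref{eq:unif} does not limit the rate. We have not estimated the implied constants, and we expect them to be large for this construction.

\section{Mappings to polytopes}\label{sec:poly}

For domains with flat sides we can count the variables. By a polyhedron we mean a finite union of $d$-dimensional convex polytopes in $\real^d$.

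\subsection{One extra variable is enough}

\begin{theorem}\label{thm:poly}
Let $\cx\subset\real^d$, $d\ge2$, be a polyhedron with connected interior. There is a smooth uniformity preserving transformation $I^{d+1}\to\cx$. There is also a slabwise smooth one, $\tau:I^d\to\cx$. For the latter, $f\circ\tau$ satisfies~\eqref{eq:cond} for all $f\in C^d(\cx)$, and scrambled nets have RMSE $O(n^{-3/2}(\log n)^{(d-1)/2})$.
\end{theorem}
\begin{proof}
Triangulate $\cx$ and split each simplex by~\eqref{eq:split}. This writes Lebesgue measure on $\cx^\circ$ as a sum of measures of $d$-patches. Apply Theorem~\ref{thm:join} and Section~\ref{sec:smooth}.
\end{proof}

The number of variables does not depend on the number of faces. The same proof applies to a smooth triangulation of a ball or a sphere of dimension at least two. So condition~\eqref{eq:cond} can be met, with no extra variable, on all of the domains from \citet{FW} that \citet{BO16} considered.

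\subsection{When the extra variable is needed}

Let $Q=I^d$ and let $P$ be a convex polytope of dimension $d$. We call the $(d-1)$-faces of $Q$ \emph{facets}, the $(d-1)$-faces of $P$ \emph{sides}, and the $(d-2)$-faces of $P$ \emph{ridges}. Each ridge lies in exactly two sides, and two sides share at most one ridge. The next lemma includes a weight so that we can use induction on $d$.

\begin{lemma}\label{lem:rigid}
Let $\tau:Q\to P$ be $C^1$, with invertible derivative at every point. Suppose that for some continuous $w>0$ on $Q$, the sum
$$W(\bsx)=\sum_{\bsu:\,\tau(\bsu)=\bsx}w(\bsu)$$
equals $1$ for almost all $\bsx\in P$. Then $\tau$ is a bijection that maps faces onto faces.
\end{lemma}
\begin{proof}
The image of $\tau$ is closed and dense, so $\tau$ is onto. Near each point, $\tau$ extends to a $C^1$ diffeomorphism. Hence preimages are finite and $\tau(Q^\circ)\subseteq P^\circ$. The function $W$ is continuous off the closed null set $\tau(\partial Q)$, so
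\begin{align}\label{eq:one}
W=1\quad\text{on }P\setminus\tau(\partial Q).
\end{align}
For $d=1$ the map $\tau$ is strictly monotone and we are done. Let $d\ge2$.

\emph{Step 1: a facet that is tangent to a side stays in it.} Say that a facet $A$ is tangent to a side $F$ at $\bsu\in A$ if $\tau(\bsu)\in F$ and $D\tau(\bsu)$ maps the directions of $A$ to those of $F$. The set of such $\bsu$ is closed in $A$. We show that it is also open, so that $\tau(A)\subseteq F$ if it is not empty.

Let $\bsu$ be such a point and put $\bsx=\tau(\bsu)$. Regard $F$ as horizontal, with inward normal $\bse$ pointing up. Near $\bsx$, the set $\tau(\partial Q)$ lies in finitely many $C^1$ hypersurfaces, one for each preimage of $\bsx$ and each facet containing that preimage. Call one of them horizontal if it is tangent to $F$ at $\bsx$. Each preimage gives at most one horizontal hypersurface. Such a hypersurface is locally a graph, and the image of the adjoining part of $Q$ lies above it, because $\tau$ takes values in $P$.

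The other hypersurfaces, and the other sides through $\bsx$, are transverse to $\tau(A)$ near $\bsx$. So for a dense set of $\bsu'\in A$ near $\bsu$, the point $\bsx'=\tau(\bsu')$ lies on none of them. Suppose that such an $\bsx'$ is not in $F$. Then $\bsx'\in P^\circ$, and $\bsx'\pm\delta\bse\in P\setminus\tau(\partial Q)$ for small $\delta>0$. As $\delta\to0$, a preimage of $\bsx'$ in $Q^\circ$ contributes equally to $W(\bsx'+\delta\bse)$ and $W(\bsx'-\delta\bse)$. A preimage in $\partial Q$ contributes only to the first. So the difference has a limit of at least $w(\bsu')>0$, contrary to~\eqref{eq:one}. Hence $\tau$ maps a neighborhood of $\bsu$ in $A$ into $F$, as required.

\emph{Step 2: counting sides.} Almost every point $\bsx$ of a side $F$ lies in no other side and is not in the image of a $(d-2)$-face of $Q$. Each preimage of such an $\bsx$ is in the relative interior of a facet. The height above $F$ has a minimum there, so this facet is tangent to $F$ and is mapped into $F$. It follows that $\tau$ maps a neighborhood of each preimage onto a neighborhood of $\bsx$ in $P$, and so $W(\bsx)=1$.

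Thus every side receives at least one facet. If a side receives just one, then by induction that facet is mapped bijectively onto it, with faces going to faces. Two adjacent facets cannot go into the same side, because $D\tau$ is invertible.

There are at least $d+1$ sides and only $d$ pairs of opposite facets. So two opposite facets $A^-$ and $A^+$ go into different sides $F^-$ and $F^+$, and these sides receive no other facet. Then $F^-$ is combinatorially a $(d-1)$-cube, and it shares ridges with $2d-2$ other sides. So $P$ has at least $2d-1$ sides, and at most one facet fails to go into a side.

\emph{Step 3: no facet fails.} Suppose that $B$ does. Then the other $2d-1$ facets are mapped bijectively onto the $2d-1$ sides. For each facet $C\notin\{A^-,A^+,B\}$, the ridge $\tau(A^-\cap C)$ is shared by $F^-$ and $\tau(C)$. The remaining ridge of $F^-$ must be shared with $F^+$. The same holds with the signs exchanged, so
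$$\tau(A^-\cap B)=\tau(A^+\cap B)=F^-\cap F^+=:R.$$
In particular, every vertex of $B$ is mapped into $R$.

If $d\ge3$, take a facet $C\ne A^\pm$ adjacent to $B$. Then $\tau(C\cap B)$ is a ridge whose vertices lie in $R$, so it equals $R$. This puts $R$ in three sides, which is impossible.

If $d=2$, then $P$ is a triangle and $R$ is a vertex. The path $\tau|_B$ is closed and locally injective, so it contains a Jordan curve $\Gamma$. By Step 1, $\tau(B)\subset P^\circ\cup R$. Let $H$ be the set of $\bsu\in Q^\circ$ that are the only preimage of $\tau(\bsu)$. Being the only preimage is an open condition on $Q$, by compactness and local injectivity. It holds at the midpoint of $A^-$. So $H$ is open and not empty.

If $\bsu\in H$, then $w(\bsu)=1$ by~\eqref{eq:one}. If $\bsu\in Q^\circ$ has the same image as some $\bsu'\ne\bsu$, then~\eqref{eq:one} at nearby points gives $w(\bsu)+w(\bsu')\le1$. So $H=\{\bsu\in Q^\circ\mid w(\bsu)=1\}$ is also closed in $Q^\circ$, and $H=Q^\circ$. Now $\tau(Q^\circ)$ is a connected dense subset of $P$ that avoids $\Gamma$. This is impossible, since $P$ meets both the inside and the outside of $\Gamma$.

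\emph{Step 4: conclusion.} We now have $\tau(\partial Q)\subseteq\partial P$. So $\tau:Q^\circ\to P^\circ$ is a covering of a convex set, and hence a homeomorphism. If $\bsx\in\partial P$ had two preimages, then for a small ball $V$ about $\bsx$ the convex set $V\cap P^\circ$ would have a disconnected preimage. So $\tau$ is a bijection. Its derivative maps tangent cones onto tangent cones. Therefore $\tau$ preserves the dimension of the smallest face containing a point, and it maps faces onto faces.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $P$ be a convex polytope of dimension $d\ge2$. The least $m$ for which there is a smooth uniformity preserving $\tau:I^m\to P$ is $d$ if $P$ is combinatorially a cube, and $d+1$ otherwise. The answer is the same if $\tau$ is only required to be $C^1$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:poly} shows that $d+1$ variables suffice. For $m<d$ the image of a $C^1$ map is a null set.

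Suppose that $\tau:I^d\to P$ is $C^1$ and preserves uniformity. If $D\tau(\bsu)$ were singular, then the points of $I^d$ within $\delta$ of $\bsu$, which have volume at least a constant times $\delta^d$, would be mapped into a set of volume $o(\delta^d)$. So $D\tau$ is invertible. By the change of variables formula, Lemma~\ref{lem:rigid} applies with $w=\vol(P)/|\det D\tau|$. Hence $P$ is combinatorially a cube.

Conversely, let $P=\{\ell_i^-\ge0,\ \ell_i^+\ge0,\ i\in1{:}d\}$ be a combinatorial cube, where the affine functions $\ell_i^\pm$ vanish on opposite sides. Define $\lambda:P\to I^d$ by $\lambda_i=\ell_i^-/(\ell_i^-+\ell_i^+)$. The equation $\lambda(\bsx)=\bsu$ is the linear system
$$(1-u_i)\ell_i^-(\bsx)-u_i\ell_i^+(\bsx)=0,\qquad i\in1{:}d.$$
At two vertices of $I^d$ that differ only in $u_i$, the matrices of this system share $d-1$ independent rows, which annihilate the direction of an edge of $P$. Along that edge, $\ell_i^-$ and $-\ell_i^+$ are strictly monotone in the same direction. So the determinant has the same strict sign at all vertices. It is affine in each $u_i$, so it never vanishes on $I^d$.

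Thus $\lambda$ has a smooth left inverse. Since $\lambda$ maps $\partial P$ into $\partial I^d$, the set $\lambda(P^\circ)$ is open and closed in $(0,1)^d$. So $\lambda$ is a diffeomorphism. Lemma~\ref{lem:ros} corrects its inverse to preserve uniformity.
\end{proof}

So a smooth transformation to a convex quadrilateral needs two variables, while one to a triangle or to any other convex polygon needs exactly three.

\section{Counter-examples}\label{sec:counter}

\subsection{Two triangles that touch}

Let $\cx=\{(x_1,x_2)\mid|x_2|\le|x_1|\le1\}$. This set is connected, and it is the image of $[-1,1]^2$ under the polynomial map $(s,t)\mapsto(s,st)$. Its interior is not connected. By Theorem~\ref{thm:main}, no uniformity preserving transformation to $\cx$, from a cube of any dimension, has components that satisfy~\eqref{eq:cond}. This is a statement about the smoothness condition. It does not rule out accurate integration over $\cx$, since the two triangles can be treated separately.

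\subsection{Cusps}

For an integer $k\ge1$, let $\cx_k=\{(x_1,x_2)\mid0\le x_1\le1,\ 0\le x_2\le x_1^k\}$. Suppose that $\tau:I^m\to\cx_k$ is Lipschitz and preserves uniformity. The points within $\delta$ of a preimage of the origin have volume at least a constant times $\delta^m$. They are mapped into a set of area $O(\delta^{k+1})$. So $m\ge k+1$, and the $m$ in Theorem~\ref{thm:main}(b) cannot be bounded in terms of $d$.

This bound is within two of the truth. Let $\bsz$ be uniform on the simplex $\{\bsz\in[0,\infty)^{k+1}\mid\sum_jz_j\le1\}$, and let $s\sim\dustd(I)$ be independent of it. Then $x_1=\sum_jz_j$ has density proportional to $x_1^k$, and $(x_1,sx_1^k)\sim\dustd(\cx_k)$. By Theorem~\ref{thm:poly}, $k+3$ variables suffice.

The same volume comparison shows that $\{0<x_1\le1,\ 0\le x_2\le e^{-1/x_1}\}\cup\{(0,0)\}$ has no Lipschitz uniformity preserving transformation for any $m$, although its interior is connected. So the semialgebraic hypothesis cannot simply be dropped.

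\section{Nonuniform transformations}\label{sec:nonunif}

Suppose that a smooth $\tau$ carries $\dustd(I^m)$ to a measure $\mu$, and that $\psi$ is smooth and positive near the support of $\mu$. Applying Lemma~\ref{lem:ros} to a multiple of $\psi\circ\tau$ shows that the probability measure proportional to $\psi\mu$ is also a smooth image of $\dustd(I^m)$. For instance, a nondegenerate Gaussian distribution truncated to a convex polytope of dimension $d$ is a smooth image of $\dustd(I^{d+1})$.

Densities with zeros or jumps need more care. A function is semialgebraic if its graph is. For a bounded semialgebraic density $p$, let $p_*(\bsx)$ be the supremum of those $c$ for which $p\ge c$ almost everywhere near $\bsx$. Then $p_*$ is semialgebraic and lower semicontinuous, and it equals $p$ almost everywhere.

\begin{theorem}\label{thm:density}
Let $p$ be a bounded semialgebraic probability density on $\real^d$, $d\ge1$, with bounded support. The following are equivalent.
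\begin{enumerate}
\item[(a)] The open set $G=\{p_*>0\}$ is connected.
\item[(b)] For some $m$, a smooth map carries $\dustd(I^m)$ to $p$.
\item[(c)] For some $m$, a Lipschitz map carries $\dustd(I^m)$ to $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). The set $\Omega=\{(\bsx,y)\mid0<y<p_*(\bsx)\}\subset\real^{d+1}$ is bounded, open and semialgebraic. It is connected, because $p_*$ is bounded away from zero along any path in $G$. By Lemma~\ref{lem:resolve} and Theorem~\ref{thm:join}, $\dustd(\Omega)$ is a smooth image of some $\dustd(I^m)$. Dropping the last coordinate gives (b). Clearly (b) implies (c).

Assume (c), with a map $\tau$ of Lipschitz constant $L$, and suppose that (a) fails. Let $\mu$ be the measure with density $p$. Let $A$ be a component of $G$ and let $B=G\setminus A$, so that $0<\mu(A)<1$. For small $\epsilon>0$ put
$$A_\epsilon=A\cap\{p_*>\epsilon\},\qquad B_\epsilon=B\cap\{p_*>\epsilon\},\qquad S=\bar A_\epsilon\cap\bar B_\epsilon.$$
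A ball as in Lemma~\ref{lem:contact} would lie in $G$ and meet both $A$ and $B$. So $S$ has dimension at most $d-2$, and it is empty if $d=1$.

Let $f_\delta(\bsx)=\max\{0,1-\dist(\bsx,A_\epsilon)/\delta\}$ and $N_\delta=\{0<f_\delta<1\}$. This set lies within $\delta$ of $\partial A_\epsilon$. The sets $\partial A_\epsilon$ form a bounded semialgebraic family, so~\eqref{eq:cover} gives $\vol(N_\delta)\le C\delta$ for $\delta\le1$, with $C$ independent of $\epsilon$. On $N_\delta\setminus B_\epsilon$ we have $p_*\le\epsilon$, and hence $\mu(N_\delta\setminus B_\epsilon)\le C\epsilon\delta$.

Now fix $\epsilon$ and a small $\eta>0$. For small $\delta$, the set $N_\delta\cap B_\epsilon$ lies within $\eta$ of $S$. By~\eqref{eq:cover} it is covered by $O(\eta^{2-d})$ balls of radius $2\eta$, and in each of them $N_\delta$ has volume $O(\delta\eta^{d-1})$. Since $p$ is bounded, $\mu(N_\delta\cap B_\epsilon)=O(\delta\eta)$. As $\eta$ is arbitrary, $\limsup_{\delta\to0}\mu(N_\delta)/\delta\le C\epsilon$.

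The function $g=f_\delta\circ\tau$ has Lipschitz constant at most $L/\delta$, and its gradient vanishes almost everywhere outside $\tau^{-1}(N_\delta)$. Write $\bar g$ for its mean. The Poincar\'e inequality on the cube gives
$$\int_{I^m}|g-\bar g|\rd\bsu\le C_m\int_{I^m}\Vert\nabla g\Vert\rd\bsu\le C_mL\,\frac{\mu(N_\delta)}\delta.$$
Letting $\delta\to0$ yields $2\mu(A_\epsilon)(1-\mu(A_\epsilon))\le C_mLC\epsilon$. Letting $\epsilon\to0$ then contradicts $0<\mu(A)<1$.
\end{proof}

For example, every Dirichlet distribution whose parameters are rational and at least one is a smooth image of the uniform distribution on a cube. The density $|x|$ on $[-1,1]$ is not even a Lipschitz image of one.

\begin{thebibliography}{99}
\small

\bibitem[Atiyah(1970)]{Atiyah}
Atiyah, M.~F. (1970). Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.}, 23:145--150.

\bibitem[Basu and Owen(2016)]{BO16}
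Basu, K. and Owen, A.~B. (2016). Transformations and Hardy--Krause variation. \emph{SIAM J. Numer. Anal.}, 54:1946--1966. arXiv:1512.02713.

\bibitem[Basu and Owen(2017)]{BO17}
Basu, K. and Owen, A.~B. (2017). Scrambled geometric net integration over general product spaces. \emph{Found. Comput. Math.}, 17:467--496.

\bibitem[Beltr\'an et~al.(2023)]{BFL}
Beltr\'an, C., Ferizovi\'c, D., and L\'opez-G\'omez, P.~R. (2023). Measure-preserving mappings from the unit cube to some symmetric spaces. arXiv:2303.00405.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Bruveris et~al.(2018)]{BMPR}
Bruveris, M., Michor, P.~W., Parusi\'nski, A., and Rainer, A. (2018). Moser's theorem on manifolds with corners. \emph{Proc. Amer. Math. Soc.}, 146:4889--4897.

\bibitem[Buchstaber and Panov(2015)]{BP}
Buchstaber, V.~M. and Panov, T.~E. (2015). \emph{Toric Topology}. American Mathematical Society.

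\bibitem[Carbone and Fernando(2023)]{CF}
Carbone, A. and Fernando, J.~F. (2023). Surjective Nash maps between semialgebraic sets. arXiv:2306.00401.

\bibitem[Dick(2011)]{Dick}
Dick, J. (2011). Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. \emph{Ann. Statist.}, 39:1372--1398.

\bibitem[Dick and Pillichshammer(2010)]{DP}
Dick, J. and Pillichshammer, F. (2010). \emph{Digital Nets and Sequences}. Cambridge University Press.

\bibitem[Fang and Wang(1994)]{FW}
Fang, K.-T. and Wang, Y. (1994). \emph{Number-Theoretic Methods in Statistics}. Chapman and Hall.

\bibitem[Fernando and Ueno(2024)]{FU}
Fernando, J.~F. and Ueno, C. (2024). On polynomial images of a closed ball. arXiv:2401.12579.

\bibitem[Griepentrog et~al.(2008)]{GHKR}
Griepentrog, J.~A., H\"oppner, W., Kaiser, H.-C., and Rehberg, J. (2008). A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. \emph{Note Mat.}, 28(1).

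\bibitem[Henriques and Pak(2004)]{HP}
Henriques, A. and Pak, I. (2004). Volume-preserving PL-maps between polyhedra. Preprint.

\bibitem[Hickernell(2002)]{Hick}
Hickernell, F.~J. (2002). Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000}, pages 274--289. Springer.

\bibitem[Hironaka(1964)]{Hir}
Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. \emph{Ann. of Math.}, 79:109--326.

\bibitem[Hirsch(1976)]{Hirsch}
Hirsch, M.~W. (1976). \emph{Differential Topology}. Springer.

\bibitem[Koll\'ar(2007)]{Kol}
Koll\'ar, J. (2007). \emph{Lectures on Resolution of Singularities}. Princeton University Press.

\bibitem[Liu(2025)]{Liu}
Liu, Y. (2025). Integrability of weak mixed first-order derivatives and convergence rates of scrambled digital nets. arXiv:2502.02266.

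\bibitem[Moser(1965)]{Moser}
Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294.

\bibitem[Munkres(1966)]{Mun}
Munkres, J.~R. (1966). \emph{Elementary Differential Topology}. Princeton University Press, revised edition.

\bibitem[Owen(1997)]{Owen}
Owen, A.~B. (1997). Scrambled net variance for integrals of smooth functions. \emph{Ann. Statist.}, 25:1541--1562.

\bibitem[Palais(1960)]{Palais}
Palais, R.~S. (1960). Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.}, 11:274--277.

\bibitem[Rosenblatt(1952)]{Ros}
Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23:470--472.

\bibitem[Yomdin and Comte(2004)]{YC}
Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\end{thebibliography}
\end{document}
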